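\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}

\title{One Visible Class: A Short Proof of the Weakened-Max Theorem\\ for Zero-Shot Multi-Label Recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Vision-Language Model (VLM) scores prompts that pair a target class with other classes, the second-highest score can detect the target better than the highest. Miller et al.\ proved that, in their noise model, this happens whenever the target is sometimes misperceived and there are enough cooccurring classes. Their proof uses six lemmas and an exact computation of win rates in four cases. We prove the same theorem from one pointwise inequality, with no lemmas. The argument allows arbitrary noise on the target label and gives a sufficient number of classes in closed form.
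\end{abstract}

\section{Introduction}

Zero-shot multi-label recognition asks a VLM to rank images by the presence of each class, without task-specific training. The SPARC method of Miller et al.~\cite{sparc} does this with compound prompts of the form ``A and B''. Such a prompt scores highly even if only B is in view, so one distracting object can inflate the top score for A. The second-highest score, a \emph{weakened max}, is less easily inflated. The main theorem of~\cite{sparc} (Theorem~1 of its supplement) makes this advantage precise.

\medskip\noindent\textbf{Our Approach.}
We apply the first-max and the second-max to the same positive and negative image, and ask when the outcome of the comparison changes. Neither win rate has to be computed. Two observations suffice.

\smallskip\noindent\textbf{A. Where the Second-Max Loses.}
Switching to the second-max can hurt only if the \emph{positive} image shows exactly one cooccurring class.

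\smallskip\noindent\textbf{B. Where the Second-Max Gains.}
If the \emph{negative} image shows exactly one cooccurring class, switching helps with probability bounded away from zero. Cooccurring classes are rarer in negative images, so this event is exponentially more likely than the one in A.

\subsection{Related Work}

\noindent\textbf{The Original Proof.}
The only earlier proof we know is that of~\cite{sparc}. It expands four differences of joint probabilities, derives the win-rate difference for each of the four values of the two noisy target labels, and bounds the weighted sum under two conditions on the number of classes. We keep two of its ideas: the order statistics are determined by counting visible classes, and the probabilities of a count of one decay at different rates. Our contribution is inequality~\eqref{eq:pointwise}, which replaces the calculations in its Lemmas~2--6 and their recombination. No result of~\cite{sparc} is assumed.

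\smallskip\noindent\textbf{Counting Rules.}
Requiring several detections is a familiar defense against noise. De Paula and Panazio~\cite{fusion} show that $n$-out-of-$K$ fusion can beat the OR rule when sensor reports are corrupted, and count thresholds serve the same purpose in multiple-instance learning~\cite{mil}. Those rules classify one sample, whereas the theorem here ranks two images and includes a separate noisy signal from the target.

\smallskip\noindent\textbf{Ranking Probabilities.}
A win rate with half credit for ties is the area under the ROC curve~\cite{bamber,hanley}. We use its standard expression through the expected sign of a difference, as in Somers' $D$~\cite{newson}.

\section{Noise Model for Compound Prompts}

We work in the model of~\cite{sparc}. An image has true labels $y_0,\dots,y_m\in\{0,1\}$, where class $0$ is the target and $m\ge2$. The VLM perceives noisy labels $\tilde y_0,\dots,\tilde y_m\in\{0,1\}$, and we call class $i$ \emph{visible} if $\tilde y_i=1$. For $1\le i\le m$, the prompt ``$0$ and $i$'' receives the score
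\[
\bar s_{0,i}=\max(\tilde y_0,\tilde y_i)+\delta\min(\tilde y_0,\tilde y_i)
\]
plus a small additive noise. Here $\delta>0$ is the AND-bonus.

\medskip\noindent\textbf{Theorem (informal).}
If the target is ever misperceived, then for large $m$ the second-max ranks a positive image above a negative one more often than the first-max does.

\section{Theoretical Analysis of the Weakened Max}

\subsection{Theory Overview}

Sec.~\ref{sec:prelim} lists the assumptions and Sec.~\ref{sec:statements} states the two theorems of~\cite{sparc}. The whole proof of the main theorem is in Sec.~\ref{sec:proof1}. Sec.~\ref{sec:proof2} proves the companion theorem on small $m$, for which~\cite{sparc} uses a numerical plot. The Supplementary treats exact win rates and lower ranks, and neither proof depends on it.

\subsection{Preliminaries}\label{sec:prelim}

\begin{assumption}\label{a:truth}
Given $y_0$, the labels $y_1,\dots,y_m$ are independent. Each equals $1$ with probability $\rho$ if $y_0=1$ and with probability $q$ if $y_0=0$, where $0<q<\rho<1$.
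\end{assumption}

\begin{assumption}\label{a:flip}
For $i\ge1$, the label $\tilde y_i$ is obtained from $y_i$ by an independent flip with probability $\nu\in[0,\frac12)$. The label $\tilde y_0$ depends only on $y_0$, through an arbitrary noise distribution.
\end{assumption}

A cooccurring class is therefore visible with probability
\[
\rho'=\nu+(1-2\nu)\rho\quad\text{if }y_0=1,
\qquad
q'=\nu+(1-2\nu)q\quad\text{if }y_0=0.
\]
Since $1-2\nu>0$, we have $0\le\nu<q'<\rho'<1-\nu\le1$.

Draw a positive image ($y_0^+=1$) and a negative image ($y_0^-=0$) independently, and mark their quantities with $+$ and $-$. The pair $(\tilde y_0^+,\tilde y_0^-)$ is independent of all the other labels. We use nothing else about it, so its joint law may be arbitrary. That law and $\rho,q,\nu$ stay fixed as $m$ varies.

Let $W_k$ be the event that the $k$-th highest score of the positive image exceeds that of the negative image. Let $\bar r_k$ be the $k$-th highest of $\bar s_{0,1},\dots,\bar s_{0,m}$, counted with multiplicity.

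\begin{assumption}\label{a:ties}
The additive noise serves only to break ties, and does so fairly:
\[
\Pr(W_k)=\Pr(\bar r_k^+>\bar r_k^-)+\tfrac12\Pr(\bar r_k^+=\bar r_k^-).
\]
\end{assumption}

These are the assumptions in the form in which the proof in~\cite{sparc} uses them. That paper writes the independence in Assumption~\ref{a:truth} for pairs and uses it jointly. It writes Assumption~\ref{a:ties} as an approximation and uses it as an equality.

\subsection{Formal Theorem Statements}\label{sec:statements}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:truth}--\ref{a:ties} hold and that
$\eta:=\Pr(\tilde y_0^+\ne y_0^+\text{ or }\tilde y_0^-\ne y_0^-)>0$.
Then $\Pr(W_2)>\Pr(W_1)$ for all sufficiently large $m$. Specifically, this holds for every $m\ge2$ with
\begin{equation}\label{eq:threshold}
\left(\frac{1-q'}{1-\rho'}\right)^{m-1}>\frac1{\eta\rho'q'}.
\end{equation}
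\end{theorem}

\begin{theorem}\label{thm:small}
In some settings that satisfy the hypotheses of Theorem~\ref{thm:main}, we have $\Pr(W_2)<\Pr(W_1)$ for small $m$, and changing $\nu$ alone changes the value of $m$ at which the order reverses.
\end{theorem}

\subsection{Proof of Theorem 1}\label{sec:proof1}

\begin{proof}
Let $N^\pm=\sum_{i=1}^m\tilde y_i^\pm$ count the visible cooccurring classes, and let $D=\tilde y_0^+-\tilde y_0^-$. These three variables are independent, with $N^+\sim\mathrm{Bin}(m,\rho')$, $N^-\sim\mathrm{Bin}(m,q')$ and $\Pr(D\le0)=\eta$.

The score $\bar s_{0,i}$ equals $0$, $1$ or $1+\delta$ according as $\tilde y_0+\tilde y_i$ equals $0$, $1$ or $2$. Replacing each score by this sum therefore preserves all comparisons. The $k$-th highest sum in an image is $\tilde y_0+\ind{N\ge k}$, so Assumption~\ref{a:ties} reads
\begin{equation}\label{eq:margin}
2\Pr(W_k)=1+\E\sgn X_k,
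\qquad
X_k:=D+\ind{N^+\ge k}-\ind{N^-\ge k},
\end{equation}
where $\sgn0=0$.

The integers $X_1,X_2$ satisfy $X_2-X_1=\ind{N^-=1}-\ind{N^+=1}$. Thus the sign can fall only if $N^+=1$, and then by at most one. If $D\le0$, $N^+\ge2$ and $N^-=1$, then $(X_1,X_2)$ is $(-1,0)$ or $(0,1)$, and the sign rises by one. Hence
\begin{equation}\label{eq:pointwise}
\sgn X_2-\sgn X_1\ \ge\ \ind{D\le0,\ N^+\ge2,\ N^-=1}-\ind{N^+=1}.
\end{equation}
Take expectations, using independence and $\Pr(N^+\ge2)\ge\Pr(\tilde y_1^+=\tilde y_2^+=1)=(\rho')^2$:
\[
2\bigl(\Pr(W_2)-\Pr(W_1)\bigr)\ \ge\ \eta\,(\rho')^2\,mq'(1-q')^{m-1}-m\rho'(1-\rho')^{m-1}.
\]
The right side is positive exactly when~\eqref{eq:threshold} holds. Since $1-q'>1-\rho'$, this is the case for all large $m$.
\end{proof}

\subsection{Proof of Theorem 2}\label{sec:proof2}

\begin{proof}
Let $\tilde y_0^+=\tilde y_0^-=0$ always. Then $\eta=1$, $D=0$ and $\sgn X_k=X_k$, so~\eqref{eq:margin} gives
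\[
2\bigl(\Pr(W_2)-\Pr(W_1)\bigr)=\Pr(N^-=1)-\Pr(N^+=1).
\]
Choose $\rho=\frac12$ and $q=\frac1{10}$, so that $\rho'=\frac12$ for every $\nu$. The difference then has the sign of $R_m-1$, where $R_m=2q'\,(2-2q')^{m-1}$ increases with $m$.

For $\nu=\frac3{16}$ we get $q'=\frac14$, $R_2=\frac34$ and $R_3=\frac98$. For $\nu=\frac1{32}$ we get $q'=\frac18$, $R_3=\frac{49}{64}$ and $R_4=\frac{343}{256}$. The first-max is thus better at $m=2$ in both settings. It is overtaken at $m=3$ in the first and at $m=4$ in the second.
\end{proof}

\section{Conclusions}

Before additive noise, the first-max and second-max of an image differ only when exactly one cooccurring class is visible. Comparing the two rules on the same pair of images reduces the theorem of Miller et al.\ to comparing the probabilities of that event in positive and negative images. Like the original, this proof concerns the tie-breaking model of Assumption~\ref{a:ties}. It makes no claim about additive noise that violates this assumption.

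\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Exact Win Rates and the Original Bounds}

The proof in~\cite{sparc} also produces an exact win-rate difference and two conditions on $m$ that together suffice. Both can be recovered from~\eqref{eq:margin}. Put $u_k=\Pr(N^+<k)$, $v_k=\Pr(N^-<k)$, $A=u_2-u_1$ and $G=v_2-v_1$. Independence gives
\[
\begin{array}{c|c|c}
D&\E[\sgn X_k\mid D]&\text{change from $k=1$ to $k=2$}\\\hline
-1&(1-u_k)v_k-1&(1-u_2)G-v_1A\\
0&v_k-u_k&G-A\\
1&1-u_k(1-v_k)&u_1G-(1-v_2)A
\end{array}
\]
Let $\pi=\Pr(D=-1)$. The average of the last column with weights $\pi$, $\eta-\pi$, $1-\eta$ is exactly $2(\Pr(W_2)-\Pr(W_1))$.

With logarithms removed, the two conditions of~\cite{sparc} are
\[
u_2+v_1A/G<\tfrac12
\qquad\text{and}\qquad
(\eta-\tfrac\pi2)G>(1-\pi)A.
\]
Under the first, the entries of the last column are at least $G/2$, $G-A$ and $-A$, respectively. Their weighted average is then at least $(\eta-\frac\pi2)G-(1-\pi)A$, which is positive under the second.

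\section{Lower Order Statistics}

Miller et al.\ suspect that other pairs of ranks, such as the second and third, behave similarly. For large $m$, the proof of Theorem~\ref{thm:main} confirms this for any fixed consecutive pair. Keep its hypotheses, fix $k\ge1$, let $m>k$, and adopt Assumption~\ref{a:ties} for ranks $k$ and $k+1$. Now $X_{k+1}-X_k=\ind{N^-=k}-\ind{N^+=k}$. The sign falls only if $N^+=k$, and then by at most one. It rises by one if $D\le0$, $N^+>k$ and $N^-=k$. Since $\Pr(N^+>k)\ge(\rho')^{k+1}$,
\[
2\bigl(\Pr(W_{k+1})-\Pr(W_k)\bigr)\ \ge\ \binom mk(\rho')^k\Bigl[\eta\rho'(q')^k(1-q')^{m-k}-(1-\rho')^{m-k}\Bigr],
\]
which is positive for all large $m$.

\end{document}
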